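\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[From Parisi to Borel]{From Parisi to Borel: divergent expansions of the SK Gibbs potentials in finite volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kersting, Kistler, Schertzer and Schmidt read off the Parisi solution of the Sherrington-Kirkpatrick model from the first terms of a high temperature expansion of a finite volume Gibbs potential, and ask when this expansion converges. We show that the replica symmetric expansion has radius of convergence zero for every $N\geq2$, every $\beta>0$, every external field, and every positive order parameter at which the Legendre transformation is non-degenerate. We determine the rate of its factorial divergence up to a factor $\pi^2$, and prove that it is Borel summable. For any finite number of steps of replica symmetry breaking, with any parameters $0=m_0<\dots<m_K<1$, we prove factorial divergence for almost every value of the order parameter.
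\end{abstract}

\maketitle

\section{Introduction}

The Parisi formula for the Sherrington-Kirkpatrick (SK) model is a theorem \cite{guerra,tala}, but one would also like to derive it from ordinary thermodynamics. Kersting, Kistler, Schertzer and Schmidt \cite{kkss} propose such a derivation, in the spirit of Plefka \cite{plefka}. They couple $N$ spins to Gaussian effective fields, Legendre transform in the variances of these fields, and expand the resulting Gibbs potential as a series $\sum_k a_k\alpha^k$ in the variance of the interaction. At the appropriate points, $a_0+a_1$ reproduces for large $N$ the replica symmetric (RS) solution, or the solution with one step of replica symmetry breaking (RSB).

The rest of the series is discarded on the assumption that it converges. This assumption is singled out in \cite[Section 4]{kkss} as the essential open point. Convergence is expected there in some range of temperatures and fields, and its failure is tied to phase transitions. The worst case contemplated is a phase in which the expansions diverge for every finite number $K$ of RSB-steps.

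The aim of this paper is to show that divergence occurs at all temperatures and fields, and in all volumes $N\ge2$. Call an order parameter \emph{regular} if the Legendre transformation is non-degenerate there. In the RS-case we find, at every regular $q>0$,
\begin{equation}\label{main}
\frac{8}{\pi^2}\,\frac{\beta^2}{N}\ \leq\ \limsup_{k\to\infty}\left(\frac{|a_k|}{k!}\right)^{1/k}\leq\ 8\,\frac{\beta^2}{N}.
\end{equation}
The lower bound is attained for $N=2$. The series is nevertheless Borel summable, and its sum is the Gibbs potential for small $\alpha$. The same statements hold for the quenched free energy in zero field (Theorem \ref{rs}). For $K\geq1$ and any $0=m_0<\dots<m_K<1$, the upper limit in \eqref{main} is positive and finite for almost every order parameter (Theorem \ref{rsb}). Hence there is no open set of order parameters on which these expansions converge.

For two spins without any field, divergence is an exercise: it comes from the zero of $\cosh J$ at $J=\ii\pi/2$. In general, however, a zero of the partition function need not survive the average over the effective fields. For instance, with $g$ a standard Gaussian, $\E\log\cosh(h+\sqrt{s+t}\,g)$ is analytic at $t=0$ as soon as $s>0$. Different zeros might also cancel, and the Legendre transformation is nonlinear. We shall move the effective fields onto a complex contour on which the first zeros at imaginary couplings can be listed for every $N$, and then check that their leading contributions have a common sign. This is done for fixed couplings in Section \ref{classical}. Section \ref{disordered} carries the singularity through the disorder average, the Legendre transformation and the Parisi recursion. Earlier work is discussed in Section \ref{outlook}.

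\section{Classical systems}\label{classical}

Fix $N\geq2$. Unspecified constants may depend on $N$. We view the couplings $J=(J_{ij})_{i<j}$ both as a vector and as a symmetric matrix with zero diagonal, and set
\[
H_J(x)\equiv\sum_{i<j}J_{ij}x_ix_j .
\]
It is convenient to have an even number $d$ of couplings. If $\binom N2$ is odd, we therefore append an idle coordinate, which enters the Euclidean norm of $J$ and nothing else. Let $S$ be the unit sphere of $\R^d$ and $d\theta$ its uniform probability measure. The product $x\cdot y$ is bilinear, powers and logarithms are principal, and $\tanh$ acts coordinatewise.

\subsection{Centered spins, and imaginary couplings}

For $\mu\in[-1,1]^N$, let $E_\mu$ denote expectation over independent spins $\sigma_i=\pm1$ with means $\mu_i$. We write $E_o$ when $\mu=0$. Put
\[
\chi(J,\mu)\equiv E_\mu\exp H_J(\sigma-\mu).
\]
Since $H_J(\sigma-\mu)=H_J(\sigma)-\sigma\cdot J\mu+H_J(\mu)$, we have for $u\in\R^N$ and $\mu=\tanh u$
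\begin{equation}\label{center}
E_o\,e^{H_J(\sigma)+(u-J\mu)\cdot\sigma}=\Big(\prod_i\cosh u_i\Big)\,e^{-H_J(\mu)}\,\chi(J,\mu).
\end{equation}
On the contour $u\mapsto u-J\tanh u$, the zeros of the partition function are thus those of $\chi$. There are none in a disc whose radius does not depend on $N$.

\begin{lemma}\label{disc}
If $\theta\in S$, $\mu\in[-1,1]^N$ and $z\in\C$, $|z|\leq1/2$, then $|\chi(z\theta,\mu)-1|\leq3/5$.
\end{lemma}

\begin{proof}
The variable $Y=H_\theta(\sigma-\mu)$ is centered, and affine in each $\sigma_i-\mu_i$. By Hoeffding's bound $E_\mu e^{a(\sigma_i-\mu_i)}\leq e^{a^2/2}$, replacing these variables one at a time by standard Gaussians can only increase exponential moments. As $\operatorname{tr}\theta=0$ and $\operatorname{tr}\theta^2\leq2$,
\[
E_\mu e^{\pm Y/2}\leq\det(I\mp\theta/2)^{-1/2}\leq\exp\Big(\frac12\sum_{j\geq2}\frac{2^{-j/2}}{j}\Big)
=\Big(\frac{e^{-1/\sqrt2}}{1-1/\sqrt2}\Big)^{1/2}<1.3 .
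\]
Now use $|e^w-1-w|\leq2(\cosh|w|-1)$ with $w=zY$.
\end{proof}

In imaginary directions we can go up to the first zeros. Throughout, we write
\[
J=\ii r\theta,\qquad 0\leq r\leq\pi/2,\qquad \delta\equiv\pi/2-r .
\]
Let $\mathcal B$ be the set of $b\in S$ with $H_b(\sigma)\in\{\pm1\}$ for all $\sigma\in\{\pm1\}^N$. Let $A(b)$ be the set of sites touched by the nonzero entries of $b$.

The structure of $\mathcal B$ is known from the theory of Boolean functions, cf.\ \cite{cccs}, and is quickly recovered. We have $\sum b_{ij}^2=E_oH_b^2=1$, and $4b_{ij}$ is a sum of four signs. Hence either $b$ has a single nonzero entry $\pm1$, and we call it a \emph{bond}, or it has four nonzero entries $\pm1/2$. In the second case all degrees are even, since $\sum_jb_{ij}\sigma_j$ is half the difference of two signs. The four edges then form a cycle, and we call $b$ a \emph{plaquette}. In both cases the graph of $b$ is bipartite.

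Near $b\in\mathcal B$ we write $\theta=\sqrt{1-|\eta|^2}\,b+\eta$ with $\eta\perp b$. We set $v\equiv(\eta,\mu_{A(b)})$ and denote the remaining coordinates of $\mu$ by $\mu'$.

\begin{lemma}\label{zeros}
There is $c>0$ such that, for $0\le r\le\pi/2$, $\theta\in S$ and $\mu\in[-1,1]^N$,
\begin{equation}\label{lower}
\re\chi(\ii r\theta,\mu)\geq c\min_{b\in\mathcal B}\big(\delta+|\theta-b|^2+|\mu_{A(b)}|^2\big).
\end{equation}
For $b\in\mathcal B$ and small $\delta,v$, uniformly in $\mu'$,
\begin{equation}\label{taylor}
\chi(\ii r\theta,\mu)=\delta+Q(v)+O(\delta^2+\delta|v|+|v|^3),
\end{equation}
where $Q=Q_{b,\mu'}$ is a complex quadratic form with $\re Q(v)\geq c|v|^2$. The integrals $\int e^{-Q(v)}dv$ and $\int e^{-Q(\eta,0)}d\eta$ are real and positive.
\end{lemma}

\begin{proof}
The even function $\omega(x)=\cos x-\pi/4+x^2/\pi$ decreases strictly on $[0,\pi/2]$, vanishes at $\pi/2$, and increases strictly thereafter. With $Y=H_\theta(\sigma-\mu)$,
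\begin{equation}\label{cos}
\begin{aligned}
\re\chi(\ii r\theta,\mu)&=\frac1\pi\Big(\frac{\pi^2}4-r^2E_\mu Y^2\Big)+E_\mu\,\omega(rY),\\
E_\mu Y^2&=\sum_{i<j}\theta_{ij}^2(1-\mu_i^2)(1-\mu_j^2)\leq1 .
\end{aligned}
\end{equation}
Thus $\re\chi\geq0$. Equality forces $r=\pi/2$, then $\mu_i=0$ at every site touched by $\theta$, and finally $\theta\in\mathcal B$.

Fix $b$ and $\mu'$. At $v=0$ we have $\chi=\cos r=\sin\delta$. Now let $r=\pi/2$. For $\eta=0$, the function $\chi$ is even in $\mu_{A(b)}$. For $\mu_{A(b)}=0$, put $Y'=H_\eta(\sigma-\mu)$. Using $e^{\ii\pi H_b/2}=\ii H_b$ and $E_\mu[H_bY']=b\cdot\eta=0$, we find
\[
\chi=\frac\pi4|\eta|^2-\frac{\ii\pi^2}8E_\mu[H_bY'^2]+O(|\eta|^3).
\]
So there is no term linear in $v$, and \eqref{taylor} is Taylor's formula. By \eqref{cos}, $\re Q(v)\geq c|\mu_{A(b)}|^2$, while $\re Q(\eta,0)=\frac\pi4|\eta|^2$. Hence $\re Q$ is positive definite, uniformly in $\mu'$ by compactness. This proves \eqref{lower} near the zeros of $\re\chi$. Elsewhere it follows by compactness.

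Let $\epsilon_i=-1$ on one side of the bipartite graph of $b$, and $\epsilon_i=1$ at all other sites. The map $\theta_{ij}\mapsto-\epsilon_i\epsilon_j\theta_{ij}$, $\mu_i\mapsto\epsilon_i\mu_i$ fixes $b$ and $\mu'$, acts linearly on $v$, and turns $\chi$ into $\overline\chi$. It therefore preserves $\re Q$ and reverses $\im Q$. The nonzero eigenvalues $\lambda_j$ of $\im Q$ relative to $\re Q$ thus come in opposite pairs, and
\[
\int e^{-Q}dv=\prod_j(1+\ii\lambda_j)^{-1/2}\int e^{-\re Q}dv>0 .
\]
The same argument applies on the invariant subspace $\mu_{A(b)}=0$.
\end{proof}

We record that $\partial_r\chi=-1$ at each of these zeros.

\subsection{Integrating near the zeros}

In the next lemma, $\chi$ stands for $\chi(\ii r\theta,\tanh u)$ and $w$ is a continuous function on $[0,\pi/2]\times S\times\R^N$ with $|w(r,\theta,u)|\leq Ce^{-|u|}$.

\begin{lemma}\label{singular}
Let $n=d+1$ and $\kappa>0$. The following holds as $\delta\downarrow0$.
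\begin{itemize}
\item[a)] The integral $\iint|\chi|^{-\kappa}e^{-|u|}\,du\,d\theta$ is $O(1)$ if $\kappa<n/2$, and $O(\delta^{n/2-\kappa})$ if $\kappa>n/2$.
\item[b)] Let $\kappa>n/2$. Suppose that $\re w(\pi/2,b,u)>0$ whenever $b$ is a bond and $u$ vanishes on $A(b)$. Then $\delta^{\kappa-n/2}\iint\chi^{-\kappa}w\,du\,d\theta$ has a limit with positive real part.
\item[c)] If $u$ is frozen at $0$ instead of being integrated, both statements hold with $n=d-1$, provided the positivity in b) is assumed for all $b\in\mathcal B$.
\end{itemize}
\end{lemma}

\begin{proof}
Take small disjoint neighborhoods $\{|v|<\varepsilon\}$, one for each $b$. By \eqref{lower}, their complement contributes $O(1)$. In the neighborhood of $b$ we have $|\chi|\geq c(\delta+|v|^2)$ and $du\,d\theta=j(v)\,dv\,du'$, with $j$ continuous and positive. The dimension of $v$ is $n$ for a bond and $n+2$ for a plaquette. This gives a), and shows that plaquettes are negligible in b).

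For a bond, rescale $v$ by $\sqrt\delta$. By \eqref{taylor} and dominated convergence, its contribution to the limit is
\[
j(0)\int w\big(\tfrac\pi2,b,(0,u')\big)\Big[\int_{\R^n}(1+Q(v))^{-\kappa}dv\Big]du' .
\]
From $(1+Q)^{-\kappa}=\Gamma(\kappa)^{-1}\int_0^\infty x^{\kappa-1}e^{-x(1+Q)}dx$, the bracket equals
\[
\frac{\Gamma(\kappa-n/2)}{\Gamma(\kappa)}\int e^{-Q}dv>0 .
\]
This proves b). In c) the variable is $\eta\in\R^{d-1}$ for bonds and plaquettes alike, and we use the positivity of $\int e^{-Q(\eta,0)}d\eta$.
\end{proof}

\section{Disordered systems}\label{disordered}

Fix $\beta>0$, $h\in\R$, $K\geq0$ and
\[
0=m_0<m_1<\dots<m_K<m_{K+1}=1 .
\]
The order parameter $\bq$ ranges over $\mathcal Q\equiv\{0<q_0<\dots<q_K\}$. The further restriction $q_K\le 1$ of \cite{kkss} plays no role. With $q_{-1}=0$, we pass to the variables
\[
s_l\equiv\beta^2(q_l-q_{l-1}),\qquad t\equiv\alpha\beta^2/N .
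\]
Let $g\in\R^N$ and $G\in\R^d$ be standard Gaussian vectors, and let $p_s(x)=(2\pi s)^{-N/2}e^{-x\cdot x/2s}$. Define
\begin{equation}\label{rec}
\begin{aligned}
U_{K+1}(J,x)&\equiv\log E_o\,e^{H_J(\sigma)+x\cdot\sigma},\\
U_l(J,x)&\equiv\frac1{m_l}\log\E\,e^{m_lU_{l+1}(J,x+\sqrt{s_l}\,g)}\qquad(1\leq l\leq K),\\
f(J,\bs)&\equiv\E\,U_1(J,h\mathbf 1+\sqrt{s_0}\,g),
\end{aligned}
\end{equation}
and
\[
F(t,\bs)\equiv\E f(\sqrt t\,G,\bs),\qquad\Phi_\alpha(\bq)\equiv\frac1NF(t,\bs).
\]
For $K=0$ this is the RS-Legendre functional of \cite{kkss}. For $K=1$ it is their 1RSB functional with $m_0=0$, the choice which yields the Parisi solution. By Gaussian integration by parts, it is smooth up to $\alpha=0$.

\subsection{Gibbs potential, and Borel transformation}

We call $\bq\in\mathcal Q$ \emph{regular} if the Hessian of $\Phi_0$ is invertible at $\bq$. For such a point let $\bq^\star=\nabla\Phi_0(\bq)$. For small $\alpha\geq0$, the equation $\nabla\Phi_\alpha(\bq(\alpha))=\bq^\star$ has a unique smooth solution with $\bq(0)=\bq$. The \emph{Gibbs potential} and its Taylor series are
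\begin{equation}\label{gibbs}
\phi(\alpha,\bq)\equiv\Phi_\alpha(\bq(\alpha))-\bq^\star\cdot\bq(\alpha)\ \sim\ \sum_{k\geq0}a_k\alpha^k .
\end{equation}
This is the expansion at fixed $\bq^\star$ whose first two terms are computed in \cite{kkss} from the extremality equations. If $\bq$ is the unique maximizer of $\bq'\mapsto\Phi_0(\bq')-\bq^\star\cdot\bq'$ on the simplex, and an interior point, then $\phi$ is the corresponding maximum for small $\alpha$. We measure divergence by
\[
\tau_N(\bq)\equiv\limsup_{k\to\infty}\big(|a_k|/k!\big)^{1/k}.
\]
If $\tau_N(\bq)>0$, the series \eqref{gibbs} diverges for every $\alpha\neq0$.

\begin{lemma}\label{regular}
Almost every $\bq\in\mathcal Q$ is regular. For $K=0$, the other points are isolated in $(0,\infty)$.
\end{lemma}

\begin{proof}
The Hessian determinant is real analytic, so it suffices to show that it does not vanish identically. Let $u_l$ be the functions $U_l$ for a single spin. Let $x^1=h+\sqrt{s_0}\,g_1$, and let $x^{l+1}$ arise from $x^l$ by a Gaussian step of variance $s_l$, tilted by $e^{m_lu_{l+1}}$. Integration by parts gives the usual formula
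\[
\partial_{q_l}\Phi_0=\frac{\beta^2}2\big(\mathbf 1_{l=K}-(m_{l+1}-m_l)\bar q_l\big),\qquad\bar q_l\equiv\E\,u_{l+1}'(x^{l+1})^2 .
\]
The $\bar q_l$ are smooth up to $s_1=\dots=s_K=0$. Since $u_l'(x^l)$ is a martingale, $\bar q_l-\bar q_{l-1}$ is the mean conditional variance of $u'_{l+1}(x^{l+1})$ given $x^l$. It vanishes when $s_l=0$. At $\bs=(s_0,0,\dots,0)$, the Jacobian of $(\bar q_0,\bar q_1-\bar q_0,\dots)$ is therefore triangular. Its diagonal consists of $\partial_{s_0}\E\tanh^2x^1$ and $K$ copies of $\E\cosh^{-4}x^1>0$. The first entry is nonzero for some $s_0$, because $\E\tanh^2x^1<1$ tends to $1$ as $s_0\to\infty$. By continuity, the Jacobian is invertible at nearby interior points.
\end{proof}

The Borel transform of a series $\psi=\sum_{k\ge0}\psi_kt^k$ is
\[
\hat\psi(\zeta)\equiv\sum_{k\geq1}\psi_k\frac{\zeta^{k-1}}{(k-1)!}.
\]
For series without constant term, it turns products into convolutions $\int_0^\zeta\hat\psi(\zeta-\zeta')\hat\varphi(\zeta')\,d\zeta'$. Let $V(t,\bs)=N\phi(\alpha,\bq)$. This is the critical value of $\bs'\mapsto F(t,\bs')-\nabla F(0,\bs)\cdot\bs'$ near $\bs'=\bs$, and
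\begin{equation}\label{radius}
\tau_N(\bq)=\frac{\beta^2}{N}\Big/\big(\text{radius of convergence of }\hat V(\cdot,\bs)\big).
\end{equation}

The Borel transform of $F$ is governed by the spherical mean
\[
M(z,\bs)\equiv\int_Sf(z\theta,\bs)\,d\theta ,
\]
an even function of $z$. Indeed, $|G|^2/2$ has a Gamma law, so that
\[
F(t,\bs)=\frac{t^{-d/2}}{\Gamma(d/2)}\int_0^\infty e^{-\zeta/t}\zeta^{d/2-1}M(\sqrt{2\zeta},\bs)\,d\zeta .
\]
The $J$-derivatives of $f$ are bounded on $\R^d$. Integrating by parts $d/2$ times, we get
\begin{equation}\label{borel}
\begin{aligned}
F(t,\bs)&=F(0,\bs)+\int_0^\infty e^{-\zeta/t}\hat F(\zeta,\bs)\,d\zeta,\\
\hat F(\zeta,\bs)&=\frac1{\Gamma(d/2)}\,\partial_\zeta^{d/2}\Big[\zeta^{d/2-1}M(\sqrt{2\zeta},\bs)\Big].
\end{aligned}
\end{equation}
In particular, if $M(\cdot,\bs)$ has radius of convergence $R$, then $\hat F(\cdot,\bs)$ has radius $R^2/2$.

The next lemma passes from $\hat F$ to $\hat V$. Parts a) and b) apply to any formal series $F$ in $t$ with coefficients holomorphic in $\bs$, with $V$ the formal critical value.

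\begin{lemma}\label{legendre}
Suppose that $F(0,\cdot)$ is holomorphic on a complex neighborhood $\Delta$ of $\bs^0$, with invertible Hessian at $\bs^0$. Suppose that $\hat F$ is holomorphic on $\Omega\times\Delta$, where $\Omega\subset\C$ is open and star-shaped about $0$.
\begin{itemize}
\item[a)] $\hat V$ is holomorphic on $\Omega\times\Delta'$ for some neighborhood $\Delta'$ of $\bs^0$.
\item[b)] If $(-\zeta_0,0]\subset\Omega$ and $\int_{-\zeta_0}^0\sup_\Delta|\partial_\zeta\hat F|\,d\zeta<\infty$, then $\partial_\zeta(\hat V-\hat F)(\cdot,\bs^0)$ is bounded on $(-\zeta_0,0]$.
\item[c)] Suppose that $[0,\infty)\subset\Omega$, that $|\hat F|\leq Be^{c\zeta}$ on $[0,\infty)\times\Delta$, and that the first line of \eqref{borel} holds. Then $\hat V(\cdot,\bs^0)$ grows at most exponentially on $[0,\infty)$, and for small $t>0$
\[
V(t,\bs^0)=V(0,\bs^0)+\int_0^\infty e^{-\zeta/t}\hat V(\zeta,\bs^0)\,d\zeta .
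\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ such that the closed polydisc of radius $2\varepsilon$ about $\bs^0$ lies in $\Delta$. For $\bs$ near $\bs^0$, write
\[
F(t,\bs+x)-F(0,\bs+x)=\psi(x)=\sum_\gamma\psi_\gamma x^\gamma .
\]
The equation for the critical point is $x=-\mathsf H^{-1}(\mathsf R(x)+\nabla\psi(x))$. Here $\mathsf H$ is the Hessian of $F(0,\cdot)$ at $\bs$, and $\mathsf R(x)=O(|x|^2)$ is holomorphic. Solving by iteration and substituting gives
\begin{equation}\label{lagrange}
V(t,\bs)=V(0,\bs)+\psi_0+\sum_{n\geq2}P_n\big((\psi_\gamma)_\gamma\big),
\end{equation}
where $P_n$ is a homogeneous polynomial of degree $n$ with coefficients holomorphic in $\bs$.

Now replace all coefficients in the fixed point equation by their moduli, and $\psi_\gamma$ by $\lambda\varepsilon^{-|\gamma|}$. By the analytic implicit function theorem, this majorant equation has a convergent solution in powers of $\lambda$. Consequently, the polynomial obtained from $P_n$ by taking moduli of the coefficients is at most $C^n$ at the point $(\varepsilon^{-|\gamma|})_\gamma$. The constant $C$ is uniform for $\bs$ near $\bs^0$.

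Take Borel transforms in \eqref{lagrange}. The term $\psi_0$ gives $\hat F(\zeta,\bs)$, and $P_n$ gives a sum of $n$-fold convolutions. Suppose that $|\hat F(\zeta',\cdot)|\leq Be^{c|\zeta'|}$ on the polydisc for $\zeta'\in[0,\zeta]$. Cauchy's inequality gives $|\hat\psi_\gamma(\zeta')|\leq B\varepsilon^{-|\gamma|}e^{c|\zeta'|}$, so the $n$-th term is at most
\begin{equation}\label{conv}
(CB)^n\frac{|\zeta|^{n-1}}{(n-1)!}\,e^{c|\zeta|}.
\end{equation}
The series therefore converges locally uniformly, which proves a).

For b), use $(\hat\psi_\gamma*w)'=\hat\psi_\gamma(0)w+\hat\psi_\gamma'*w$, where $w$ is the convolution of the other $n-1$ factors. By assumption, $|\hat\psi_\gamma(0)|+\|\hat\psi_\gamma'\|_{L^1(-\zeta_0,0)}\leq B\varepsilon^{-|\gamma|}$ for some $B$. The derivative of the $n$-th term is thus at most $(CB)^n\zeta_0^{n-2}/(n-2)!$, which is summable over $n\geq2$.

For c), \eqref{conv} gives the exponential bound and allows termwise Laplace transformation. The result is the series \eqref{lagrange} at the actual values of the $\psi_\gamma$. Since $|\psi_\gamma|\leq2Bt\,\varepsilon^{-|\gamma|}$ for small $t$, the majorant shows that it converges to the actual critical value.
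\end{proof}

\subsection{One Gaussian field, or: the RS-expansion}

Let $K=0$, let $q>0$ be regular, and write $s=\beta^2q$. For small real $J$, the map $u\mapsto x=u-J\mu$ with $\mu=\tanh u$ is a diffeomorphism of $\R^N$. Its Jacobian is $\det(I-JD)$, where $D=\operatorname{diag}(1-\mu_i^2)$. By \eqref{center},
\begin{equation}\label{frs}
\begin{aligned}
f(J,s)&=f_{\rm reg}(J,s)+\int\log\chi(J,\mu)\,w_0(J,u,s)\,du,\\
w_0(J,u,s)&=p_s(u-J\mu-h\mathbf 1)\det(I-JD),
\end{aligned}
\end{equation}
with $f_{\rm reg}=\int(\sum_i\log\cosh u_i-H_J(\mu))\,w_0\,du$. Both $f_{\rm reg}$ and $w_0$ are holomorphic for $J\in\C^d$ and $\re s>0$. Moreover, $w_0$ and its $J$-derivatives have Gaussian decay in $u$, locally uniformly in $(J,s)$.

Formula \eqref{frs} thus continues $M$ to the set of $z$ such that $\re\chi(\lambda z\theta,\mu)>0$ for all $\lambda\in[0,1]$, $\theta\in S$ and $\mu\in[-1,1]^N$. This set is open, symmetric and star-shaped. By Lemmas \ref{disc} and \ref{zeros}, it contains the disc $|z|<1/2$ and the segment $\ii[0,\pi/2)$. Hence $\hat F$ is holomorphic on $\Omega\times\{\re s>0\}$, for an open star-shaped $\Omega$ containing the disc $|\zeta|<1/8$ and the segment $(-\pi^2/8,0]$. Lemma \ref{legendre}a) and \eqref{radius} give
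\begin{equation}\label{up}
\tau_N(q)\leq8\beta^2/N .
\end{equation}

We now approach the end of the segment. For $j\leq d/2$, the $j$-th $r$-derivative of the integrand in \eqref{frs} is $O(|\chi|^{-d/2}e^{-|u|})$. By Lemma \ref{singular}a), $\partial_r^j[M(\ii r,s)]$ stays bounded. For $L=d/2+1$ the same estimate leaves a single term:
\[
\partial_r^L[M(\ii r,s)]=-(L-1)!\iint\chi^{-L}(-\partial_r\chi)^Lw_0\,du\,d\theta+O(1).
\]
This is $O(\delta^{-1/2})$, locally uniformly in $\re s>0$. Let $s$ be real, $b$ a bond, $J=\ii\pi b/2$ and $u_{A(b)}=0$. Then $J\mu=0$, and
\[
(-\partial_r\chi)^Lw_0=(1+\pi^2/4)\,p_s(u-h\mathbf 1)>0 .
\]
So Lemma \ref{singular}b) applies. By \eqref{borel}, $\partial_\zeta\hat F(-r^2/2,s)$ is a linear combination of the $\partial_r^j[M(\ii r,s)]$, $j\leq L$. Its coefficients are smooth for $r>0$, and the last one does not vanish. We conclude that, for $s>0$,
\[
\partial_\zeta\hat F(\zeta,s)\sim c(s)\,(\zeta+\pi^2/8)^{-1/2}\qquad(\zeta\downarrow-\pi^2/8)
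\]
with $c(s)\neq0$. An upper bound of the same order holds uniformly for nearby complex $s$. That bound is integrable, so by Lemma \ref{legendre}b) the function $\partial_\zeta\hat V$ has the same asymptotics. Its radius of convergence is therefore at most $\pi^2/8$, that is,
\begin{equation}\label{down}
\tau_N(q)\geq8\beta^2/(\pi^2N).
\end{equation}

Near the positive axis no change of contour is needed. If $|\im z|\leq1/N$, then $|\im H_{z\theta}(\sigma)|\leq1$ for all $\sigma$. All Boltzmann weights then lie in the sector $|\arg|\leq1$. So $U_1(z\theta,x)$ is holomorphic in $z$ and is $O(1+|z|+|x|)$ for real $x$. By \eqref{borel} and Cauchy's inequality, $\hat F$ is holomorphic and of polynomial growth in the star-shaped region $\{z^2/2:|\im z|<1/(2N)\}$, locally uniformly in $\re s>0$. Hence Lemma \ref{legendre}c) applies. For $N=2$, the weights lie in the right half-plane whenever $|\im z|<\pi/2$. Then $\hat F$ and $\hat V$ are holomorphic for $|\zeta|<\pi^2/8$, and \eqref{down} is an equality.

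It remains to treat $h=0$, $q=0$, the relevant point at high temperature in zero field. Here $q^\star=\beta^2/2$. Since $\partial_q\Phi_\alpha\leq\beta^2/2$, the function $q'\mapsto\Phi_\alpha(q')-q^\star q'$ is maximal at $0$. The Gibbs potential is thus $\phi(\alpha,0)\equiv\Phi_\alpha(0)$, the quenched free energy at inverse temperature $\sqrt\alpha\,\beta$. Now $V=F$ and $f(J)=\log\chi(J,0)$. Lemma \ref{disc} gives \eqref{up}. Lemma \ref{singular}c) with $\kappa=d/2$ and $w=(-\partial_r\chi)^{d/2}$ shows that $\partial_r^{d/2}[M(\ii r)]$ is unbounded, the terms with lower powers of $1/\chi$ being bounded. This gives \eqref{down}. The preceding paragraph applies with $x=0$. Altogether, we have proved our first result.

\begin{theorem}\label{rs}
Let $K=0$, $N\geq2$, $\beta>0$ and $h\in\R$. Let $q>0$ be regular, or let $h=q=0$. Then
\[
\frac{8\beta^2}{\pi^2N}\leq\tau_N(q)\leq\frac{8\beta^2}N,
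\]
with equality on the left for $N=2$. In particular, the RS-expansion has radius of convergence zero. Its Borel transform $\hat\phi$ continues analytically along $[0,\infty)$ with at most exponential growth, and for all sufficiently small $\alpha>0$
\[
\phi(\alpha,q)=a_0+\int_0^\infty e^{-\zeta/\alpha}\hat\phi(\zeta)\,d\zeta .
\]
\end{theorem}

For given $h$ and all but countably many $\beta$, the theorem covers every solution of the RS fixed point equation $q=\E\tanh^2(h+\beta\sqrt q\,g_1)$. Indeed, the non-regular values of $s=\beta^2q>0$ form a countable set that depends only on $h$, and at a fixed point $s$ determines $\beta$.

\subsection{Tilted Gaussian fields, or: the RSB-expansion}

Let $K\geq1$. The difficulty is that the intermediate averages in \eqref{rec} may have zeros of their own. We exclude these when $s_1,\dots,s_K$ are large, locate the singularity in that regime, and return to general $\bs$ by analytic continuation.

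Each level gets its own contour $X_l(J,u)\equiv u-J\tanh(m_lu)$. For small real $J$, define $\chi_l$ by
\[
e^{m_lU_l(J,X_l(J,u))}=Z_l\Big(\prod_i\cosh m_lu_i\Big)e^{-m_lH_J(\tanh m_lu)}\,\chi_l(J,u),
\]
where $Z_{K+1}=1$ and $Z_l=Z_{l+1}^{m_l/m_{l+1}}2^{N(1-m_l/m_{l+1})}e^{Nm_l^2s_l/2}$. By \eqref{center}, $\chi_{K+1}(J,u)=\chi(J,\tanh u)$.

Fix $1\le l\leq K$ and shorten $m=m_l$, $m'=m_{l+1}$, $s=s_l$. For $y,u\in\R^N$ put
\[
\nu=\tanh my,\qquad\mu=\tanh m'u,\qquad\xi=J(\mu-\nu),\qquad D=\operatorname{diag}(1-\mu_i^2).
\]
Substituting $X_{l+1}(J,u)$ for the integration variable in \eqref{rec}, we obtain
\begin{equation}\label{chirec}
\chi_l=T_l\big[\chi_{l+1}^{m/m'}\big],\qquad T_l\psi(y)\equiv\int W(y,u)\,\psi(u)\,P(y,du),
\end{equation}
where
\begin{align*}
P(y,du)&=e^{-Nm^2s/2}\prod_i\frac{\cosh mu_i}{\cosh my_i}\;p_s(u-y)\,du,\\
W(y,u)&=\det(I-m'JD)\prod_i\frac{(2\cosh m'u_i)^{m/m'}}{2\cosh mu_i}\\
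&\qquad\times\exp\Big(mH_J(\nu)-mH_J(\mu)+\frac{\xi\cdot(u-y)}s-\frac{\xi\cdot\xi}{2s}\Big).
\end{align*}
As in \eqref{frs}, the last step reads
\begin{equation}\label{frsb}
f=f_{\rm reg}+\frac1{m_1}\int\log\chi_1\;w_0\,du,\qquad w_0=p_{s_0}(X_1-h\mathbf 1)\det\partial_uX_1 ,
\end{equation}
with $f_{\rm reg}$ holomorphic for $J\in\C^d$ and $\re s_0,\dots,\re s_K>0$.

Let $\mathcal C$ be the Banach space of bounded continuous functions on $\R^N$. The kernel of $T_l$ is holomorphic for $J\in\C^d$ and $\re s>0$. Locally uniformly in these variables, it is bounded by $Ce^{-c|u-y|^2}$, and so are its $J$-derivatives. Thus $T_l$ is a holomorphic family of bounded operators on $\mathcal C$. Powers and the logarithm are holomorphic on the open set $\mathcal C_+=\{\psi:\inf\re\psi>0\}$. For $J=0$ and positive $\bs$, the weight $W$ is bounded between positive constants, so all $\chi_l$ lie in $\mathcal C_+$. Therefore
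\begin{equation}\label{joint}
f\text{ and }\hat F\text{ are holomorphic near }(0,\bs),\text{ for every }\bs\in(0,\infty)^{K+1}.
\end{equation}

Let $\Lambda\equiv\{\ii r\theta:0\le r\leq\pi/2,\ \theta\in S\}$. Since $\re\chi\geq0$ there, $J\mapsto\chi_{K+1}^{m_K}$ is a continuous map from $\Lambda$ to $\mathcal C$.

\begin{lemma}\label{large}
If $s_1,\dots,s_K$ are large enough, \eqref{chirec} defines continuous maps $\chi_K,\dots,\chi_1$ from $\Lambda$ to $\mathcal C_+$.
\end{lemma}

\begin{proof}
We show by downward induction that
\[
\chi_l(J,y)\to\chi(m_lJ,\tanh m_ly)\qquad\text{as }\min(s_1,\dots,s_K)\to\infty,
\]
uniformly on $\Lambda\times\R^N$. By \eqref{cos}, the real part of the limit is at least $\frac\pi4(1-m_l^2)$. For $l\le K$ this gives the claim at level $l$, and makes the next step well defined. For $l=K+1$ the two sides are equal.

The measure $P(y,\cdot)$ is the law of $u=y+ms\sigma+\sqrt s\,g$, where the spins $\sigma$ have means $\nu$. On $\Lambda$, the vector $\xi$ is bounded and purely imaginary, so $W$ is bounded uniformly for $s\geq1$. The probability that $\sigma_iy_i<-ms/2$ is at most $e^{-m^2s}$. Hence, with probability tending to one uniformly in $y$, we have $|g|\leq s^{1/4}$ and $\sigma_iu_i\geq ms/2-s^{3/4}$ for all $i$. On this event, uniformly,
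\[
\mu=\sigma+o(1),\qquad D=o(1),\qquad(u-y)/s=m\sigma+o(1),
\]
and the product in $W$ is $1+o(1)$. Consequently,
\[
W=e^{m[H_J(\nu)-H_J(\sigma)+\sigma\cdot J(\sigma-\nu)]}+o(1)=e^{mH_J(\sigma-\nu)}+o(1).
\]
By induction, $\chi_{l+1}(J,u)=\chi(m'J,\sigma)+o(1)=1+o(1)$ on the same event, and $\chi_{l+1}$ is uniformly bounded. Averaging over $\sigma$ and $g$ gives $\chi(mJ,\nu)+o(1)$.
\end{proof}

\begin{lemma}\label{notentire}
For $s_0>0$ and $s_1,\dots,s_K$ as in Lemma \ref{large}, the function $M(\cdot,\bs)$ is not entire.
\end{lemma}

\begin{proof}
Write $f(J)=\mathcal F(J,\chi_K(J))$, where $\mathcal F$ performs the steps $l<K$ of \eqref{chirec} and then \eqref{frsb}. By Lemma \ref{large}, $\mathcal F$ is holomorphic near the compact set $\{(J,\chi_K(J)):J\in\Lambda\}$ of $\C^d\times\mathcal C$. Each of its derivatives is bounded on that set. The map $\chi_K=T_K[\chi^{m_K}]$ is holomorphic near the points of $\Lambda$ with $r<\pi/2$. This continues $M$ along $\ii[0,\pi/2)$. We show that its derivative of order $L=d+2$ is unbounded there.

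\emph{i) The leading term.} Let $\ell=\delta+\operatorname{dist}(\theta,\mathcal B)^2$ and $\mu=\tanh u$. By \eqref{lower}, for $j\geq1$,
\[
|\partial_r^j\chi^{m_K}|\leq C|\chi|^{m_K-j}\leq C\ell^{1-j}\sum_{i<k}(\mu_i^2+\mu_k^2)^{m_K-1}.
\]
Since $m_K>0$, the last sum has a bounded integral against $e^{-c|u-y|^2}du$, uniformly in $y$. Hence $\|\partial_r^j\chi_K\|\leq C\ell^{1-j}$. In the chain rule for $\partial_r^Lf$, a term containing the $k$-th derivative of $\mathcal F$ is therefore $O(\ell^{k-L})$. In the term with $k=1$, everything but the highest power of $1/\chi$ is $O(\ell^{2-L})$, by the same estimate. With $c_L=m_K(m_K-1)\cdots(m_K-L+1)\neq0$, this leaves
\begin{equation}\label{leading}
\partial_r^L[f(\ii r\theta)]=c_L\int\chi^{m_K-L}(\partial_r\chi)^L\,w(\ii r\theta,u)\,du+O(\ell^{2-L}).
\end{equation}
Here $w$ represents the derivative of $\mathcal F$ in its second argument, composed with $T_K$. Explicitly, with $\tilde T_l\psi=\chi_l^{m_{l-1}/m_l-1}T_l\psi$,
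\[
\int\psi\,w\,du=\frac1{m_K}\int w_0\;\tilde T_1\cdots\tilde T_K\psi\;du .
\]
Thus $w$ is continuous on $\Lambda\times\R^N$, has Gaussian decay in $u$, and is holomorphic in $J$ near the points with $r<\pi/2$.

\emph{ii) The sign of the weight.} For small real $J$, the integral $\int\psi w\,du$ is the first variation of $f$ when $\chi^{m_K}$ is perturbed by $\psi$. Computing this variation from \eqref{rec} instead, we find
\[
w(J,u)=\frac1{m_K}\,\rho(J,u-J\mu)\Big(\prod_i\cosh u_i\Big)^{m_K}e^{-m_KH_J(\mu)}\det(I-JD),
\]
where $D=\operatorname{diag}(1-\mu_i^2)$ and, with $x^{K+1}=x$,
\[
\rho(J,x)=\int p_{s_0}(x^1-h\mathbf 1)\prod_{l=1}^Ke^{-(m_l-m_{l-1})U_l(J,x^l)}\,p_{s_l}(x^{l+1}-x^l)\,dx^1\cdots dx^K .
\]
For a bond $b$, small real $z$ and $u_{A(b)}=0$, this becomes
\begin{equation}\label{weight}
w(zb,u)=\frac{1-z^2}{m_K}\,\rho(zb,u)\Big(\prod_i\cosh u_i\Big)^{m_K}.
\end{equation}
For real $x$, the number $e^{U_{K+1}(zb,x)}$ is a positive combination of $e^{\pm z}$. Sectors of half-angle less than $\pi/2$ are convex. By induction in \eqref{rec}, each $U_l(zb,x)$ is therefore holomorphic for $|\im z|<\pi/2$, with $|\im U_l|\leq|\im z|$. Also, $U_l(zb,x)-U_l(0,x)$ is bounded in $x$, locally uniformly in $z$. So $\rho(zb,u)$ is holomorphic in this strip, and \eqref{weight} extends to $z=\ii r$ with $r<\pi/2$.

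At such $z$, the triangle inequality gives $\re U_l(\ii rb,x)\leq U_l(0,x)$. The phase of the integrand of $\rho$ is at most $\sum_l(m_l-m_{l-1})\pi/2=m_K\pi/2$ in modulus. Hence
\[
\re\rho(\ii rb,u)\geq\cos(m_K\pi/2)\,\rho(0,u)>0 .
\]
Letting $r\uparrow\pi/2$ in \eqref{weight}, we get $\re w(\ii\pi b/2,u)>0$.

\emph{iii) Conclusion.} Integrate \eqref{leading} over $\theta$. By Lemma \ref{singular}b), with $\kappa=L-m_K$ and weight $(-\partial_r\chi)^Lw$, the main term is asymptotic to a nonzero multiple of $\delta^{(d+1)/2+m_K-L}$. The error is $O(\delta^{(d+3)/2-L})$, which is of lower order because $m_K<1$. So $|\partial_r^L[M(\ii r,\bs)]|\to\infty$.
\end{proof}

To leave the regime of large $s_l$, we use a classical form of Hartogs' lemma.

\begin{lemma}\label{hartogs}
Let $\Delta\subset\C^{K+1}$ be open and connected, and let $\sum_kc_k(\bs)\zeta^k$ be holomorphic near $\{0\}\times\Delta$. Suppose that it is entire in $\zeta$ for all $\bs$ in a subset of $\Delta\cap\R^{K+1}$ of positive Lebesgue measure. Then it is holomorphic on $\C\times\Delta$.
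\end{lemma}

\begin{proof}
Discard the $c_k$ which vanish identically. The functions $\varphi_k=k^{-1}\log|c_k|$ are plurisubharmonic and locally uniformly bounded above. By \cite[Theorem 3.2.12]{hormander}, either $\varphi_k\to-\infty$ locally uniformly, which is the claim, or a subsequence converges in $L^1_{\rm loc}$. In the second case, Egorov's theorem gives a further subsequence with $\varphi_{k_j}\leq-2^j$ on a fixed real set of positive measure. Then $\sum_j2^{-j}\varphi_{k_j}$ is plurisubharmonic, locally integrable, and equal to $-\infty$ on that set. This is impossible, since subsets of $\R^{K+1}$ of positive measure are not pluripolar.
\end{proof}

We can now state our second result.

\begin{theorem}\label{rsb}
Let $N\geq2$, $\beta>0$, $h\in\R$, $K\geq1$ and $0=m_0<\dots<m_K<1$. Then Lebesgue almost every $\bq\in\mathcal Q$ is regular and satisfies
\[
0<\tau_N(\bq)<\infty .
\]
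In particular, the $K$-RSB expansion has radius of convergence zero for almost every $\bq$.
\end{theorem}

\begin{proof}
Regularity is Lemma \ref{regular}. Finiteness follows from \eqref{joint} and Lemma \ref{legendre}a).

Suppose that $\tau_N=0$ on a set of regular points of positive measure. Choose a regular $\bs^0$ all of whose neighborhoods meet this set in positive measure. By Lemma \ref{legendre}a), $\hat V$ is holomorphic near $(0,\bs^0)$. By Lemma \ref{hartogs}, it is then holomorphic on $\C\times\Delta$ for some neighborhood $\Delta$ of $\bs^0$.

Use $\bs^\star=\nabla F(0,\bs)$ as a local holomorphic coordinate. In this coordinate, $-\nabla V$ is the critical point which defines $V$. Thus $V(0,\cdot)$ has gradient $-\bs$ and invertible Hessian. As a formal series, $F(t,\bs)$ is the critical value of $\bs^\star\mapsto V(t,\bs^\star)+\bs\cdot\bs^\star$. Applying Lemma \ref{legendre}a) with the roles of $F$ and $V$ exchanged, we see that $\hat F(\cdot,\bs)$ is entire for $\bs$ near $\bs^0$.

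By \eqref{joint}, Lemma \ref{hartogs} applies to $\hat F$ on a connected complex neighborhood of $(0,\infty)^{K+1}$. So $\hat F(\cdot,\bs)$, and with it $M(\cdot,\bs)$, is entire for every $\bs\in(0,\infty)^{K+1}$. This contradicts Lemma \ref{notentire}.
\end{proof}

\section{Conclusion and outlook}\label{outlook}

The program of \cite{kkss} cannot be completed by proving that its finite volume expansions converge, even at high temperature and even just in a neighborhood of the critical points. Nor does their divergence signal a phase transition, since it is present at every $\beta>0$ and already for two spins. In the RS-case, Borel summability is what holds in place of convergence.

The link between zeros of the partition function and divergent quenched expansions is not new. For a zero-dimensional $\varphi^4$ model with one Gaussian random parameter, the large orders were studied by Bray, McCarthy, Moore, Reger and Young \cite{bray}, and traced to such zeros by McKane \cite{mckane}. \'Alvarez, Mart\'in-Mayor and Ruiz-Lorenzo \cite{alvarez} write the disorder average in that model as a Laplace transform, and \eqref{borel} is the many-variable version of their device. Large orders in spin glass perturbation theory are studied by saddle point methods in \cite{yeo}. On the lattice, Griffiths singularities have led to modified expansions which do converge \cite{fi,dkp}. We know of no earlier proof of divergence for the Gibbs potentials of \cite{kkss}.

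Two further ingredients are borrowed. The centering in \eqref{center} underlies the expansions of Plefka \cite{plefka} and of Georges and Yedidia \cite{gy}, see also \cite{kh}. Here it serves as a choice of contour. Lemma \ref{legendre} is an elementary instance of the convolution calculus of resurgence theory \cite{ms}.

Some questions remain. Theorem \ref{rsb} assumes $m_0=0$ and leaves a null set of order parameters undecided, so it makes no assertion about one prescribed critical point. For $N\geq3$ we have not determined the exact value of $N\tau_N/\beta^2\in[8/\pi^2,8]$ in Theorem \ref{rs}, since the Borel transform may have closer singularities off the negative axis.

Finally, all our statements are at fixed $N$. They do not concern the series obtained by first letting $N\to\infty$ in each coefficient, and the range of $\alpha$ for which we prove the Borel formula may depend on $N$. The scale $\beta^2/N$ in \eqref{main} suggests that at high temperature one should truncate the expansion at an order proportional to $N$. Remainder bounds for such a truncation, uniform in the volume, would be a natural substitute for convergence.

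\begin{thebibliography}{99}

\bibitem{alvarez} G. \'Alvarez, V. Mart\'in-Mayor and J. J. Ruiz-Lorenzo, \emph{Summability of the perturbative expansion for a zero-dimensional disordered spin model}, arXiv:cond-mat/9910186.

\bibitem{bray} A. J. Bray, T. McCarthy, M. A. Moore, J. D. Reger and A. P. Young, \emph{Summability of perturbation expansions in disordered systems: results for a toy model}, Phys. Rev. B 36 (1987), 2212.

\bibitem{cccs} P. Camion, C. Carlet, P. Charpin and N. Sendrier, \emph{On correlation-immune functions}, Advances in Cryptology, CRYPTO '91, Springer (1992).

\bibitem{dkp} H. von Dreifus, A. Klein and J. F. Perez, \emph{Taming Griffiths' singularities: infinite differentiability of quenched correlation functions}, Comm. Math. Phys. 170 (1995), 21--39.

\bibitem{fi} J. Fr\"ohlich and J. Z. Imbrie, \emph{Improved perturbation expansion for disordered systems: beating Griffiths singularities}, Comm. Math. Phys. 96 (1984), 145--180.

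\bibitem{gy} A. Georges and J. S. Yedidia, \emph{How to expand around mean-field theory using high-temperature expansions}, J. Phys. A 24 (1991), 2173.

\bibitem{guerra} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. 233 (2003), 1--12.

\bibitem{hormander} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser (1994).

\bibitem{kkss} G. Kersting, N. Kistler, A. Schertzer and M. A. Schmidt, \emph{From Parisi to Boltzmann}, arXiv:1902.00955.

\bibitem{kh} T. K\"uhn and M. Helias, \emph{Expansion of the effective action around non-Gaussian theories}, arXiv:1711.05599.

\bibitem{mckane} A. J. McKane, \emph{Structure of the perturbation expansion in a simple quenched system}, Phys. Rev. B 49 (1994), 12003.

\bibitem{ms} C. Mitschi and D. Sauzin, \emph{Divergent Series, Summability and Resurgence I}, Lecture Notes in Mathematics 2153, Springer (2016).

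\bibitem{plefka} T. Plefka, \emph{Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model}, J. Phys. A 15 (1982), 1971.

\bibitem{tala} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. 163 (2006), 221--263.

\bibitem{yeo} J. Yeo, M. A. Moore and T. Aspelmeier, \emph{Nature of perturbation theory in spin glasses}, arXiv:cond-mat/0501428.

\end{thebibliography}

\end{document}
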